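\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,microtype,tcolorbox,hyperref}
\let\epsilon=\varepsilon
\newcommand{\dist}{{\sf dist}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The Square Root Phenomenon for $k$-Center Clustering\\ and Variants in Minor-Free Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Euclidean plane, $k$-center has approximation schemes whose running time is exponential only in about $\sqrt{k}$. For shortest-path metrics of edge-weighted graphs that exclude a fixed minor, the known schemes are at least exponential in $k$.

We give a deterministic $(1+\epsilon)$-approximation for $k$-center and $k$-supplier in all such metrics that runs in time $2^{O(\sqrt{k}/\epsilon)+(1/\epsilon)^{O(1)}}n^{O(1)}$. We also solve $k$-center, $k$-median and $k$-means exactly in time $n^{O(\sqrt k)}$, a bound that Marx and Pilipczuk obtained for facility location in planar graphs. Both results come from one separator theorem: after deleting a constant number of vertices, \emph{every} forest with $m$ roots contains $O(\sqrt m)$ root paths that form a balanced separator of the subgraph it spans.

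For Non-uniform $k$-center, we obtain a sub-exponential approximation scheme in minor-free metrics when there are few distinct radii. We also give a $(1/\epsilon)^{O(k)}n$ time $(3+\epsilon)$-approximation for arbitrary radii in arbitrary metrics.
\end{abstract}

\section{Introduction}

An instance of \emph{$k$-supplier} consists of clients $\C$ and facilities $\F$ in a metric space, and an integer $k$. The task is to open at most $k$ facilities so that the largest distance from a client to its nearest open facility is as small as possible. The case $\C=\F$ is \emph{$k$-center}. Replacing the largest distance by the sum of the distances, or of their squares, gives \emph{$k$-median} and \emph{$k$-means}. In polynomial time, $k$-center can be approximated within $2$ and $k$-supplier within $3$ \cite{Gon85,HS86}. Beating the factor $2$ is NP-hard even in planar graphs \cite{Ple80}, and in general metrics it is W[2]-hard with parameter $k$ \cite{Fel19}. A $(1+\epsilon)$-approximation therefore needs both a structured metric and a running time that is superpolynomial in $k$.

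In Euclidean space, $2^{O((k\log k)/\epsilon)}dn$ time suffices in every dimension $d$ \cite{BC03}. The plane allows much more. Agarwal and Procopiuc \cite{AP02} gave a scheme with running time $(k/\epsilon)^{O(\sqrt k)}n^{O(1)}$. Bandyapadhyay, Friggstad and Mousavi \cite{BFM22} used Voronoi separators to get $2^{(1/\epsilon)^{O(1)}\sqrt k\log k}n^{O(1)}$, also for $k$-supplier. They presented this as an instance of the \emph{square root phenomenon}, the tendency of parameterized problems on planar inputs to be solvable in time exponential in about $\sqrt k$.

That phenomenon was discovered in planar and minor-free graphs, and there our knowledge of $k$-center is much weaker. Sub-exponential algorithms are known for unweighted planar graphs when the optimal radius is bounded \cite{DFHT05a}, and for Dominating Set in minor-free graphs \cite{DFHT05b}. With arbitrary edge lengths, the exact problem is W[1]-hard in planar graphs \cite{FM20}, and the polynomial-time scheme of \cite{FKS19} opens $(1+\epsilon)k$ centers. Schemes that open only $k$ centers were given by Abbasi et al.~\cite{ABB23} for planar graphs and by Bourneuf and Pilipczuk \cite{BP25} for minor-free graphs. Their exponent is at least linear in $k$. This leads to our first question.

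\begin{tcolorbox}
Does $k$-center have an approximation scheme with running time $2^{O_\epsilon(\sqrt k)}n^{O(1)}$ in every class of edge-weighted graphs that excludes a minor?
\end{tcolorbox}

We show that it does.

\begin{theorem}[Informal]\label{thm:inf1}
For every fixed $h$, $k$-center and $k$-supplier in edge-weighted $K_h$-minor-free graphs have a deterministic $(1+\epsilon)$-approximation with running time $2^{O(\sqrt k/\epsilon)+(1/\epsilon)^{O(1)}}n^{O(1)}$.
\end{theorem}

The formal version is Theorem~\ref{thm:main} in Section~\ref{sec:kcenter}. It covers every minor-closed class other than the class of all graphs. It also covers $k$-supplier in the Euclidean plane, since drawing all segments between the input points and placing vertices at their crossings gives a planar graph with the same distances.

There is no logarithmic factor next to $\sqrt k$. By the standard reduction through planar Dominating Set \cite[Chapter 14]{CFK15}, any ratio below $2$ in time $2^{o(\sqrt k)}n^{O(1)}$ would give a sub-exponential algorithm for 3-SAT. We state this only as a reduction, because such an algorithm has recently been announced (see the account in \cite{Kmeans26}). None of our theorems uses a complexity hypothesis. We do not know whether our dependence on $\epsilon$ is best possible.

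The square root also appears in exact algorithms. Marx and Pilipczuk \cite{MP22} solved a wide family of facility location problems in planar graphs in time $n^{O(\sqrt k)}$. They guess a closed curve that visits $O(\sqrt k)$ cells of the Voronoi diagram of the optimum. A minor-free graph offers no such curve.

\begin{tcolorbox}
Can $k$-center be solved exactly in time $n^{O(\sqrt k)}$ in every class of edge-weighted graphs that excludes a minor?
\end{tcolorbox}

\begin{theorem}[Informal]\label{thm:inf2}
For every fixed $h$, $k$-center and $k$-supplier (with any number of outliers), $k$-median and $k$-means can be solved exactly in time $n^{O(\sqrt k)}$ in edge-weighted $K_h$-minor-free graphs.
\end{theorem}

See Theorem~\ref{thm:exact} in Section~\ref{sec:exact}. Together with known coresets, it gives $(k/\epsilon)^{O(\sqrt k)}n^{O(1)}$ time schemes for $k$-median and $k$-means (Corollary~\ref{cor:median}). For planar graphs alone, a $2^{(1/\epsilon)^{O(1)}\sqrt k\log k}n^{O(1)}$ time scheme for $k$-center can be derived in the same way from \cite{MP22} and the coreset of \cite{BP25}, although we have not seen this stated.

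Finally, we consider a variant introduced by Chakrabarty, Goyal and Krishnaswamy \cite{CGK20}.

\begin{definition}[Non-Uniform $k$-center (NUkC)]
The input consists of $\C$, $\F$, radii $r_1>\dots>r_t>0$ and positive integers $k_1,\dots,k_t$ with sum $k$. The goal is to find the least $\alpha$ such that $\C$ can be covered by balls centered in $\F$, using at most $k_i$ balls of radius $\alpha r_i$ for each $i$.
\end{definition}

No constant factor is achievable in polynomial time unless $\mathrm{P}=\mathrm{NP}$ \cite{CGK20}, although one is for fixed $t$, by a result of Inamdar, Lochet and Panolan (see \cite{BlP26}). For arbitrary $t$, a $3$-approximation in time $2^{O(k\log k)}n^2$ is given in \cite{BFM22}.

\begin{theorem}[Informal]\label{thm:inf3}
NUkC has a $(1+\epsilon)$-approximation with running time $2^{t(1/\epsilon)^{O(1)}\sqrt k\log k}n^{O(1)}$ in minor-free metrics. In general metrics it has a $(3+\epsilon)$-approximation with running time $(1/\epsilon)^{O(k)}n$, and the factor is $2+\epsilon$ if $\C\subseteq\F$.
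\end{theorem}

These are Theorems~\ref{thm:nukcminor} and~\ref{thm:nukcgeneral} in Section~\ref{sec:nukc}. Table~\ref{tab} compares the main bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Problem} & \textbf{Earlier work} & \textbf{This paper}\\ \hline
$k$-center, minor-free, $1+\epsilon$ & $2^{\tilde O_\epsilon(k)}$ \cite{ABB23,BP25} & $2^{O(\sqrt k/\epsilon)+(1/\epsilon)^{O(1)}}$, Thm.~\ref{thm:main}\\ \hline
$k$-center, exact & $n^{O(\sqrt k)}$, planar \cite{MP22} & $n^{O(\sqrt k)}$, minor-free, Thm.~\ref{thm:exact}\\ \hline
NUkC, general metrics & factor $3$ in $2^{O(k\log k)}$ \cite{BFM22} & $3+\epsilon$ in $(1/\epsilon)^{O(k)}$, Thm.~\ref{thm:nukcgeneral}\\ \hline
\end{tabular}
\caption{Running times, with factors polynomial in $n$ omitted.}
\label{tab}
\end{table}

\paragraph{Conventions.} Graphs are undirected and have positive rational edge lengths, and $n$ is the number of vertices. We fix $h\ge5$. Hidden constants, including the degrees of polynomials, may depend on $h$ and on nothing else. They come from the graph minor structure theorem and are large. We assume $k\ge2$ and $0<\epsilon\le1/2$.

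\section{Separators}\label{sec:sep}

A \emph{rooted forest} in a graph is an acyclic subgraph $T$, not necessarily spanning, with one root in each component. The \emph{root path} $P_T(v)$ joins $v$ to the root of its component. A \emph{vertical path} is a subpath of a root path.

\begin{theorem}\label{thm:sep}
There is a constant $b$ for which the following can be computed in polynomial time from a $K_h$-minor-free graph $G$:
\begin{enumerate}
\item[(a)] a list of vertex sets $Z_x$, each of size at most $b$;
\item[(b)] given an index $x$ and a rooted forest $T$ in $G-Z_x$ with $m$ roots, a nonempty list $\mathcal S(x,T)$ of sets, each presented as a union of at most $b\sqrt m$ root paths of $T$.
\end{enumerate}
For every $X\subseteq V(G)$ there is an index $x$ such that, for every rooted forest $T$ in $G-Z_x$, some $S\in\mathcal S(x,T)$ leaves at most $|X|/2$ vertices of $X$ in each component of $G[V(T)]-S$.
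\end{theorem}

Contracting the trees of $T$ and applying the separator theorem of Alon, Seymour and Thomas \cite{AST90} would give a separator made of $O(\sqrt m)$ whole trees. This is of little use to an algorithm, since a tree need have neither a short description nor few portals. A shortest path has both. The deletion of $Z_x$ cannot be avoided: take a grid with a universal vertex and let $T$ be the spanning star. It matters that $x$ is chosen before $T$, because our forests are grown after $Z_x$ has been deleted.

For one tree in a planar graph, such a statement goes back to Lipton and Tarjan \cite{LT79}. Abraham and Gavoille \cite{AG06} found separators made of $O(1)$ successive shortest paths in minor-free graphs, but one of those paths may be long and may meet all $k$ clusters. Lemma~\ref{lem:surface} below is a version for surfaces of the Voronoi diagram construction in \cite{MP22}. Placing a hub vertex inside a vortex is a standard device (cf.~\cite{Gro03}). The main work is to show that each region of the diagram sees only a constant number of vortex bags, and then to separate the regions without using an embedding.

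\subsection{Surfaces}

\begin{lemma}\label{lem:surface}
Let $\Gamma$ be a triangulation of a connected closed surface of Euler genus $g$, and let $\Phi$ be a spanning rooted forest of $\Gamma$ with $m$ roots. From a nonempty set $M$ of faces one can compute in polynomial time a set $Y$ of $O(m+g+|M|)$ vertices and disjoint sets of faces, called \emph{regions}, such that the following hold for $U=\bigcup_{y\in Y}V(P_\Phi(y))$.
\begin{enumerate}
\item[(i)] If $v\notin U$, then all faces incident with $v$ belong to one region $K(v)$.
\item[(ii)] For each region $K$, the vertices of $U$ that are incident with a face of $K$ lie on at most four paths $P_\Phi(y)$ with $y\in Y$.
\end{enumerate}
Moreover, if the faces have nonnegative weights of total at most $q/2$ for an integer $q$, then for some $M$ with $|M|\le q+1$ every region has weight at most $1/2$.
\end{lemma}

\begin{proof}
For a set $K$ of faces, let $\partial K$ be the set of edges that have exactly one of their two faces in $K$. Every vertex has even degree in $\partial K$. Let $D$ be the dual of $\Gamma$ without the edges dual to $\Phi$. It has maximum degree $3$. It is connected, since otherwise a component $K$ would give a nonempty even subgraph $\partial K$ of the forest $\Phi$. By Euler's formula, $|E(D)|-|V(D)|=m+g-2$.

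Repeatedly delete from $D$ a vertex of degree one that is not in $M$. The result $D_M$ is connected, contains $M$, and has the same difference between its numbers of edges and vertices. It is the largest subgraph of $D$ in which all vertices outside $M$ have degree at least two. Let $B_M$ consist of $M$ and the vertices of degree three in $D_M$. The sum of $\deg-2$ over $D_M$ is $2(m+g-2)$, so $|B_M|=O(m+g+|M|)$.

Each component of $D_M-B_M$ is a path with two edges to $B_M$. The deleted vertices form trees, each attached to $D_M$ by one edge. Hence each component of $D-B_M$ is a tree with at most two edges to $B_M$. We take these components as the regions, and let $Y$ be the set of vertices of the faces in $B_M$.

Fix a region $K$. At most two edges of $\partial K$ are not in $\Phi$, and their ends form a set $Y_K\subseteq Y$ of size at most four. Let $e\in\partial K$ be an edge of $\Phi$, and consider the subtree below $e$. An even number of edges of $\partial K$ leave this subtree, and $e$ is the only edge of $\Phi$ that does. So the subtree contains a vertex of $Y_K$. It follows that every end of an edge of $\partial K$ lies on $P_\Phi(y)$ for some $y\in Y_K$.

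A vertex outside $U$ is thus incident with no face of $B_M$ and with no edge of any $\partial K$, which gives (i). For (ii), let $u\in P_\Phi(y)$ with $y\in Y$ be incident with a face of $K$. Walk from $y$ towards $u$, and let $w$ be the first vertex incident with a face of $K$. Then $w$ is also incident with a face outside $K$: a face of $B_M$ if $w=y$, and otherwise a face containing the last edge walked. So $w$ is an end of an edge of $\partial K$. Both $w$ and its ancestor $u$ therefore lie on the root path of a vertex of $Y_K$.

For the last assertion, let $M_0$ consist of one face and root each tree of the forest $D-B_{M_0}$. Repeatedly select a lowest node whose subtree weighs more than $1/2$, and discard that subtree. At most $q$ nodes are selected. Add them to $M_0$ to obtain $M$. Since $D_M\supseteq D_{M_0}$, we have $B_M\supseteq B_{M_0}\cup M$, so every region weighs at most $1/2$.
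\end{proof}

\subsection{Vortices}

A graph $H$ is \emph{$a$-nearly embeddable} if $H=H_0\cup H_1\cup\dots\cup H_s$ with $s\le a$, and the following hold.
\begin{itemize}
\item $H_0$ is embedded in a connected closed surface of Euler genus at most $a$.
\item There are $s$ disjoint closed discs. The $j$th meets $H_0$ exactly in vertices $v_{j,1},\dots,v_{j,n_j}$, which lie in this order on its boundary. We call them \emph{rim vertices}.
\item The \emph{vortices} $H_1,\dots,H_s$ are vertex-disjoint, and $V(H_j)\cap V(H_0)=\{v_{j,1},\dots,v_{j,n_j}\}$.
\item $H_j$ has a path decomposition $B_{j,1},\dots,B_{j,n_j}$ with $v_{j,i}\in B_{j,i}$ and $|B_{j,i}|\le a$.
\end{itemize}
Such graphs exclude $K_{h'}$ as a minor for some $h'=h'(a)$ \cite{JW13}. Below, $a$ is a constant depending on $h$.

\begin{lemma}\label{lem:vortex}
Let $H$ be $a$-nearly embeddable, with the structure above given, and let $T$ be a rooted forest in $H$ with $m\ge1$ roots. One can list in polynomial time sets $S$, each a union of $O(\sqrt m)$ root paths of $T$, with the following property. Take any family of cliques of $H$, each of size at most $a$, with nonnegative weights of total at most $1$. Then for some listed $S$, every component of $H[V(T)]-S$ meets cliques of total weight at most $1/2$.
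\end{lemma}

\begin{proof}
\textbf{Moving to the surface.} Inside the $j$th disc, add to $H_0$ a \emph{hub} adjacent to all $v_{j,i}$, and add any missing edges $v_{j,i}v_{j,i+1}$. Add further vertices and edges to obtain a triangulation $\Gamma$ of polynomial size and Euler genus at most $a$.

Define a spanning rooted forest $\Phi$ of $\Gamma$ as follows. The hubs are roots, and each rim vertex is a child of its hub. Every other vertex of $V(T)\cap V(H_0)$ keeps its parent from $T$, or stays a root. Its parent edge lies in $H_0$, because the vertex is in no vortex. The remaining vertices of $\Gamma$ are attached one at a time as leaves. Then $\Phi$ has at most $m+a$ roots, and
\begin{quote}
$(*)$ every root path of $\Phi$ contains at most one rim vertex, and its vertices in $V(T)$, if any, are consecutive and form a vertical path of $T$.
\end{quote}
We carry out the next three steps for every set $M$ of faces with $1\le|M|\le2a+1$. Let $Y$, $U$ and the regions be given by Lemma~\ref{lem:surface}.

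\medskip\noindent\textbf{Pieces.} Call the bag $B_{j,i}$ \emph{marked} if $v_{j,i}\in U$. By $(*)$, at most $|Y|=O(m)$ bags are marked. Let $W$ be the union of $U$ and the marked bags. Call a vertex of $W$ \emph{special} if it lies in $Y$ or in a marked bag, or if it has at least two children in $\Phi[U]$. All leaves of $\Phi[U]$ are in $Y$, so there are $O(m)$ special vertices.

Partition $W$ into the special vertices, as singletons, and the components of $\Phi[U]$ that remain when they are deleted. A non-special vertex has exactly one child in $\Phi[U]$. So these components are $O(m)$ vertical paths, and any $P_\Phi(y)$ with $y\in Y$ that meets a part contains it. The nonempty intersections of the parts with $V(T)$ are called \emph{pieces}. By $(*)$, each piece is a vertical path of $T$. The components of $H[V(T)]-W$ are called \emph{patches}.

\medskip\noindent\textbf{The neighbors of a patch.} We claim that the pieces adjacent to a patch $C$ are covered by $4+4a$ root paths of $T$.

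The \emph{anchors} of $v\in V(H)$ are $v$ itself, if $v\in V(H_0)$, and all $v_{j,i}$ with $v\in B_{j,i}$. They form a nonempty connected set in $\Gamma$, since the bags containing $v$ are consecutive. If $v\notin W$, none of them is in $U$. Adjacent vertices of $\Gamma-U$ share a face and so have the same region. Thus all anchors of a vertex $v\notin W$ have the same region. The ends of an edge of $H$ either share an anchor or are adjacent in $H_0$. Hence all anchors of all vertices of $C$ have the same region $K$.

By Lemma~\ref{lem:surface}(ii), four paths $P_\Phi(y)$ contain all vertices of $U$ incident with faces of $K$. By $(*)$ they contain at most four rim vertices. Call the bags of these rim vertices the \emph{gates} of $K$.

Let $u\in W$ be adjacent in $H$ to $v\in C$. If $uv\in E(H_0)$ and $u\in U$, then $u$ is incident with a face of $K$. So one of the four paths contains $u$, and with it the piece of $u$.

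In all other cases, $u$ lies in an unmarked bag $B_{j,i}$ with $K(v_{j,i})=K$. Indeed, if $uv$ is a vortex edge, take a bag containing both ends. If $uv\in E(H_0)$ and $u\notin U$, then $u$ lies in a marked bag, so it is a rim vertex, and we take its own bag. Moreover, $u$ lies in a marked bag of the same vortex: this is clear if $u\notin U$, and if $u\in U$ then $u$ is a rim vertex whose own bag is marked. Move from $B_{j,i}$ towards that bag and stop at the first marked bag $B_{j,i'}$. It contains $u$. The rim vertices passed before $v_{j,i'}$ are outside $U$ and have region $K$. So $v_{j,i'}\in U$ is incident with a face of $K$, and $B_{j,i'}$ is a gate.

The gates hold at most $4a$ vertices, each of them special. Together with $(*)$, this proves the claim.

\medskip\noindent\textbf{The list.} In $H[V(T)]$, contract every piece and every patch to a node. No two patch nodes are adjacent. Identify patch nodes that have the same neighbors. Call the result $J$, and let $\pi:V(T)\to V(J)$ be the natural map. The graph $J$ is isomorphic to a minor of $H$.

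A standard argument shows $|V(J)|=O(m)$. Start with the subgraph of $J$ on the piece nodes and scan the patch nodes. If the current one has two neighbors that are not yet adjacent, join them by an edge. The final graph is a minor of $J$ on $O(m)$ nodes. It has bounded degeneracy, and hence $O(m)$ edges and $O(m)$ cliques. Each patch node either created an edge or has one of these cliques as its neighborhood, and the neighborhoods are distinct.

By recursive use of \cite{AST90}, we compute a tree decomposition of $J$ of width $O(\sqrt m)$. For each of its bags $\Lambda$ we list a union $S$ of $O(\sqrt m)$ root paths that covers all pieces in $\Lambda$ and all pieces adjacent to a patch node in $\Lambda$. The claim supplies these paths.

\medskip\noindent\textbf{Balance.} For each $v\in V(H)$ fix a face $\phi(v)$ incident with one of its anchors. Given the weighted cliques, let each clique add its weight to $\phi(v)$ for each of its vertices $v$. The total face weight is at most $a$. By Lemma~\ref{lem:surface}, one of our sets $M$ gives every region weight at most $1/2$. Fix this $M$. A clique that meets a patch contributes to the region of that patch. So each patch meets cliques of total weight at most $1/2$.

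The image under $\pi$ of a clique's intersection with $V(T)$ is a clique of $J$. Assign the clique to a bag containing that image. Let $\Lambda$ be a centroid bag, so that each subtree left by its removal is assigned weight at most $1/2$. Let $S$ be the set listed for $\Lambda$, and let $C'$ be a component of $H[V(T)]-S$.

If $C'$ meets a patch $C$ with $\pi(C)\in\Lambda$, then $C'\subseteq C$, because $S$ contains all neighbors of $C$. Otherwise $\pi(C')$ is connected and avoids $\Lambda$. Then all bags that meet $\pi(C')$ lie in one of the subtrees, and every clique that meets $C'$ was assigned to such a bag. In both cases $C'$ meets cliques of total weight at most $1/2$.
\end{proof}

\subsection{Minor-Free Graphs}

In a tree decomposition, an \emph{adhesion set} is the intersection of two adjacent bags. The \emph{torso} of a bag is the subgraph it induces, with each of its adhesion sets turned into a clique.

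\begin{theorem}[\cite{RS03}; algorithms in \cite{DHK05,GKR13}]\label{thm:rs}
There is a constant $a=a(h)$ such that, for a $K_h$-minor-free graph, one can compute in polynomial time a tree decomposition with adhesion sets of size at most $a$ and, for each bag $\beta_x$, a set $Z_x\subseteq\beta_x$ with $|Z_x|\le a$ together with an $a$-near embedding of the torso of $\beta_x$ minus $Z_x$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Take the sets $Z_x$ from Theorem~\ref{thm:rs}. Given $x$ and $T$, let $H$ be the torso of $\beta_x$ minus $Z_x$. For each component $L$ of $G-\beta_x$, the set $A_L=N_G(L)\setminus Z_x$ is a clique of $H$ of size at most $a$.

Define a rooted forest $T'$ on $V(T)\cap\beta_x$, in which the parent of $v$ is its nearest proper ancestor in $T$ that lies in $\beta_x$. The two are adjacent in $G$ or lie in a common $A_L$, so $T'$ is a forest in $H$. A root of $T'$ is either a root of $T$ or a vertex of $A_L$ for some $L$ containing a root of $T$. Hence $T'$ has at most $am$ roots. If $T'$ is empty, let $\mathcal S(x,T)=\{\emptyset\}$. Otherwise apply Lemma~\ref{lem:vortex} to $H$ and $T'$. In each listed set $S'$, replace every $P_{T'}(v)$ by $P_T(v)$ to obtain a member $S\supseteq S'$ of $\mathcal S(x,T)$.

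Given $X\neq\emptyset$, choose $x$ so that each component of $G-\beta_x$ contains at most $|X|/2$ vertices of $X$. Every tree decomposition has such a bag, and the choice does not depend on $T$. Represent each $u\in X\setminus Z_x$ by a clique of weight $1/|X|$, namely $\{u\}$ if $u\in\beta_x$ and $A_L$ if $u\in L$. Let $S'$ be the set that Lemma~\ref{lem:vortex} provides for these cliques (or $\emptyset$ if $T'$ is empty), and let $C$ be a component of $G[V(T)]-S$.

If $C$ avoids $\beta_x$, it lies in one $L$ and we are done. Otherwise $C\cap\beta_x$ is connected in $H[V(T')]-S'$, and it meets the clique of every $u\in X\cap C$. Therefore $|X\cap C|\le|X|/2$.
\end{proof}

\section{$k$-center}\label{sec:kcenter}

We work with $k$-supplier, where $\C,\F\subseteq V(G)$.

\begin{theorem}\label{thm:main}
There are deterministic $(1+\epsilon)$-approximation algorithms for $k$-supplier in $K_h$-minor-free graphs with running times
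\[
\text{(a)}\quad 2^{O(\sqrt k/\epsilon)}\,n^{O(\log k)}
\qquad\text{and}\qquad
\text{(b)}\quad 2^{O(\sqrt k/\epsilon)+(1/\epsilon)^{O(1)}}\,n^{O(1)}.
\]
\end{theorem}

We prove (a) first and then shrink the input to obtain (b). The plan is to guess the few centers that serve $Z_x$. The other clusters avoid $Z_x$, so they lie in a shallow forest that we can compute without knowing them. Theorem~\ref{thm:sep} splits the unknown optimum by $O(\sqrt k)$ short paths of this forest. We then guess rounded distances at portals on these paths, in the manner of \cite{Tho04,FKS19}.

\paragraph{Preliminary step: The subproblems.} The optimum is one of at most $n^2$ distances, and the value $0$ is trivial. We try each value and scale it to $1$. It then suffices to find a solution of cost at most $1+\epsilon$ whenever one of cost at most $1$ exists. Put $\delta=1/\lceil3/\epsilon\rceil$.

A \emph{promise} is a pair $(w,\lambda)$ of a vertex and a number. A set $X\subseteq\F$ \emph{keeps} it if $\dist_G(w,X)\le\lambda$. A subproblem $(G',\C',\kappa,\Pi)$ consists of an induced subgraph $G'$ of $G$, clients $\C'\subseteq V(G')$, an integer $\kappa$ and a set $\Pi$ of promises. Its answer is a family of subsets of $\F$ with two properties.
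\begin{itemize}
\item[(P1)] Every member $X$ has $\dist_G(p,X)\le1+\epsilon$ for all $p\in\C'$.
\item[(P2)] Let $X^*\subseteq\F\cap V(G')$ have $|X^*|\le\kappa$ and $\dist_{G'}(p,X^*)\le1$ for all $p\in\C'$. Then some member has size at most $|X^*|$ and keeps every promise of $\Pi$ that $X^*$ keeps.
\end{itemize}
To \emph{prune} a family with respect to $\Pi$, group its members by the set of promises they keep and retain one smallest member of each group. At most $2^{|\Pi|}$ members remain.

The initial call is $(G,\C,k,\emptyset)$. If $\kappa=0$, we return $\{\emptyset\}$ when $\C'=\emptyset$, and the empty family otherwise. If $\kappa\ge1$, we run through all guesses in the following steps, collect the sets they produce, and prune with respect to $\Pi$.

\paragraph{Step 1: Removing the apices.} Apply Theorem~\ref{thm:sep} to $G'$. Guess an index $x$, write $Z=Z_x$, and guess a set $Q$ of at most $b$ facilities. Let $\C_1=\{p\in\C':\dist_G(p,Q)>1\}$. Discard the guess if $\C_1$ meets $Z$.

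\paragraph{Step 2: Growing a forest.} Greedily choose a maximal set $N\subseteq\C_1$ whose pairwise distances in $G'-Z$ exceed $2$. Discard the guess if $|N|>\kappa$. Let $T$ be a shortest-path forest of $G'-Z$, rooted at $N$, on the vertices within distance $3$ of $N$ in $G'-Z$. Note that $\C_1\subseteq V(T)$. Guess $S\in\mathcal S(x,T)$.

\paragraph{Step 3: Labeling portals.} Each of the $O(\sqrt\kappa)$ paths of $S$ has length at most $3$. For each integer $j$, its first vertex whose distance from the root lies in $[j\delta,(j+1)\delta)$, if there is one, is a \emph{portal}. Every vertex of the path is within $\delta$ of a portal.

For each path, guess labels $\lambda(w)\in\{0,\delta,2\delta,\dots,2\}$ for its portals such that the absolute differences of consecutive labels sum to at most $6$. In units of $\delta$, these are at most $3/\delta$ integer differences of total size at most $6/\delta$. So there are $2^{O(1/\epsilon)}$ labelings per path.

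Let $\Pi_1$ consist of the promises $(w,\lambda(w))$ with $\lambda(w)<2$. Let $\C_2$ be the set of $p\in\C_1$ for which no $(w,\lambda)\in\Pi_1$ has $\dist_G(p,w)+\lambda\le1+\epsilon$. Discard the guess if $\C_2$ meets $S$.

\paragraph{Step 4: Recursing and combining.} For each component $G_i$ of $G'[V(T)]-S$, solve
\[
(G_i,\ \C_2\cap V(G_i),\ \lfloor\kappa/2\rfloor,\ \Pi\cup\Pi_1).
\]
Add to the returned families one family $\{\emptyset,\{f\}\}$ for each $f\in\F$. Starting from $\{Q\}$, process these families one at a time: form all unions of a current set with a member of the next family, and prune with respect to $\Pi\cup\Pi_1$. The guess produces those final sets that keep all of $\Pi_1$.

\begin{lemma}
The returned family satisfies (P1) and (P2).
\end{lemma}

\begin{proof}
We use induction on $\kappa$. A produced set contains $Q$, so it serves $\C'\setminus\C_1$. It keeps $\Pi_1$, so it serves $\C_1\setminus\C_2$. It contains a member of each recursive answer, so it serves $\C_2\subseteq V(T)\setminus S$. This is (P1).

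Let $X^*$ be as in (P2), and let $x$ be the index that Theorem~\ref{thm:sep} gives for $X^*$. Let $Q$ contain, for each $z\in Z$ reachable from $X^*$ in $G'$, a member of $X^*$ nearest to $z$ in $G'$. For $p\in\C_1$, fix a path $R_p$ in $G'$ of length at most $1$ from $X^*$ to $p$. It starts in $X^*\setminus Q$. It also avoids $Z$, as otherwise $p$ would be within distance $1$ of $Q$. In particular $\C_1$ avoids $Z$.

For distinct $p\in N$ the paths $R_p$ start at distinct centers, so $|N|\le\kappa$. By the maximality of $N$, each $R_p$ lies within distance $3$ of $N$ in $G'-Z$, and hence in $G'[V(T)]$. Choose $S$ so that each $G_i$ contains at most $\lfloor\kappa/2\rfloor$ members of $X^*$.

Take the labels $\lambda(w)=\min\{2,\ \delta\lceil\dist_G(w,X^*)/\delta\rceil\}$. Consecutive labels differ by at most $\delta$ plus the distance between their portals, so this labeling is among those tried. Clearly $X^*$ keeps $\Pi_1$. Suppose that $R_p$ meets $S$ in a vertex $s$, and let $w$ be a portal within $\delta$ of $s$. Then $\lambda(w)\le\dist_G(s,X^*)+2\delta<2$, and
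\[
\dist_G(p,w)+\lambda(w)\le\dist_G(p,s)+\dist_G(s,X^*)+3\delta\le1+\epsilon .
\]
So $p\notin\C_2$. Thus the guess is not discarded, and for every $p\in\C_2$ the path $R_p$ lies inside one $G_i$.

We may therefore apply (P2) in $G_i$ to $X_i^*=(X^*\setminus Q)\cap V(G_i)$. Partition $X^*$ into $Q$, the sets $X_i^*$, and singletons. Each part has its own family in Step 4, containing a set that is no larger and keeps every promise of $\Pi\cup\Pi_1$ that the part keeps. A union keeps a promise exactly when one of its terms does. So, throughout Step 4, some current set is no larger than the union of the parts processed so far and keeps all their promises. Pruning preserves this. At the end we have the set required by (P2).
\end{proof}

\paragraph{Analysis.} A call with budget $\kappa$ makes $n^{O(1)}2^{O(\sqrt\kappa/\epsilon)}$ recursive calls, each with budget $\lfloor\kappa/2\rfloor$. Since $\sum_j\sqrt{k/2^j}=O(\sqrt k)$, there are $n^{O(\log k)}2^{O(\sqrt k/\epsilon)}$ calls and guesses in total. The same sum bounds the number of promises in any call by $O(\sqrt k/\epsilon)$. Combining the families for one guess therefore takes time $2^{O(\sqrt k/\epsilon)}n^{O(1)}$. This proves Theorem~\ref{thm:main}(a).

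\subsection{Reducing the Input Size}

We use three known facts about a $K_h$-minor-free graph $G$.
\begin{itemize}
\item[(F1)] Given $r>0$, one can compute in polynomial time a partition of $V(G)$ into parts of diameter at most $\epsilon r$, and for each vertex $v$ a set $W(v)$ of at most $c=(1/\epsilon)^{O(1)}$ parts, such that every path of length at most $2r$ between vertices $u$ and $v$ meets a part in $W(u)\cap W(v)$. This is \cite[Theorem 1.7]{BP25}: take for $W(v)$ the parts weakly $2r$-reachable from the part of $v$, and consider the least part on the path.
\item[(F2)] The balls of $G$ form a set system of VC-dimension at most $h-1$ \cite{CEV07,BT15}. (Rational lengths reduce to unit lengths by subdivision.)
\item[(F3)] For any $q$ vertices, one can compute in polynomial time an edge-weighted minor of $G$ with $O(q^4)$ vertices that contains them and preserves their distances \cite{KNZ14}.
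\end{itemize}
The next lemma allows several radii, for use in Section~\ref{sec:nukc}. For one radius, the reduction of the clients is essentially the coreset of \cite[Theorem 1.5]{BP25}.

\begin{lemma}\label{lem:kernel}
Given $G,\C,\F,k,\epsilon$ and radii $r_1,\dots,r_t$ with $t\le k$, one can compute in polynomial time sets $\hat\C\subseteq\C$ and $\hat\F\subseteq\F$, and a minor $\hat G$ with $k^{t(1/\epsilon)^{O(1)}}$ vertices that preserves the distances within $\hat\C\cup\hat\F$, such that:
\begin{enumerate}
\item[(i)] for all $f\in\F$ and $i$, some $\hat f\in\hat\F$ has $B(\hat f,r_i)\cap\hat\C=B(f,r_i)\cap\hat\C$;
\item[(ii)] if at most $k$ balls of the form $B(f,(1+\epsilon)r_i)$ cover $\hat\C$, then the corresponding balls $B(f,(1+3\epsilon)r_i)$ cover $\C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply (F1) to each $r_i$ to get sets $W_i(v)$. Give each client $p$ the signature
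\[
\sigma(p)=\bigl\{(i,A,\lfloor\dist(p,A)/(\epsilon r_i)\rfloor):1\le i\le t,\ A\in W_i(p)\bigr\},
\]
which has at most $d=tc$ elements. Say that $B(f,(1+\epsilon)r_i)$ \emph{claims} the triple $(i,A,j)$, for an integer $j\ge0$, if $A\in W_i(f)$ and $\dist(f,A)+j\epsilon r_i\le(1+\epsilon)r_i$. Any $k$ balls claim at most $q=kc\lceil2+1/\epsilon\rceil$ triples. By (F1), a ball that contains $p$ claims an element of $\sigma(p)$. Conversely, if it claims $(i,A,j)\in\sigma(p)$, then
\[
\dist(f,p)\le\dist(f,A)+\epsilon r_i+(j+1)\epsilon r_i\le(1+3\epsilon)r_i .
\]

We now use the sunflower kernel for Hitting Set \cite[Section 2.6]{CFK15}. Keep one client per signature. While more than $d\cdot d!\,(q+1)^d$ signatures remain, find a sunflower with $q+2$ members and delete one of them. A set of at most $q$ triples that hits the other $q+1$ members hits the core, and hence the deleted member. The surviving clients form $\hat\C$, and (ii) follows. We have $|\hat\C|\le k^{t(1/\epsilon)^{O(1)}}$.

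For each $i$, put into $\hat\F$ one facility for each trace $B(f,r_i)\cap\hat\C$. This gives (i). By (F2) and the Sauer--Shelah lemma, $|\hat\F|\le t(|\hat\C|+1)^{h-1}$. Finally apply (F3) to $\hat\C\cup\hat\F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For each possible optimum $r_1>0$, apply Lemma~\ref{lem:kernel} with $t=1$ and run algorithm (a) on $(\hat G,\hat\C,\hat\F)$. Return the best solution found, evaluated in $G$. For the correct $r_1$, the small instance has optimum at most $r_1$ by (i). So the solution has cost at most $(1+3\epsilon)r_1$ by (ii), and we rescale $\epsilon$.

With $L=(1/\epsilon)^{O(1)}$, we have $|V(\hat G)|^{O(\log k)}=2^{O(L\log^2k)}$. The time bound follows because $L\log^2k\le L^2+\log^4k=L^2+O(\sqrt k)$.
\end{proof}

\section{Exact Algorithms}\label{sec:exact}

We treat all objectives at once. There are $m$ \emph{candidates}. Candidate $c$ has a location $v_c\in V(G)$, a rational offset $\rho_c$, a price $w_c\ge0$ and a type in $\{1,\dots,t\}$. Each vertex $v$ has a nondecreasing penalty $\varphi_v:\mathbb R\cup\{\infty\}\to[0,\infty]$ that can be evaluated in polynomial time. For a set $X$ of candidates, put
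\[
D^G_X(v)=\min_{c\in X}\bigl(\rho_c+\dist_G(v_c,v)\bigr),\qquad
\mathrm{cost}(X)=\sum_{c\in X}w_c+\sum_{v\in V(G)}\varphi_v\bigl(D^G_X(v)\bigr).
\]

\begin{theorem}\label{thm:exact}
Let $G$ be $K_h$-minor-free and let $k=k_1+\dots+k_t$. A cheapest set with at most $k_i$ candidates of each type $i$ can be found in time $(n+m)^{O(\sqrt k)}\prod_i(k_i+1)^2$.
\end{theorem}

For Theorem~\ref{thm:inf2}, take $t=1$, zero offsets and prices, and zero penalties at non-clients. The client penalties $x$ and $x^2$ (for $x\ge0$) give $k$-median and $k$-means. The indicator of $x>R$ counts the outliers at radius $R$, and we try every $R$.

\paragraph{Voronoi forests.} In a given graph, fix a shortest-path tree from each vertex, and fix an order of the candidates. If $D_X(v)$ is finite, the \emph{owner} of $v$ is the first $c\in X$ that attains the minimum. The vertices owned by $c$ form its \emph{cell}. If $c$ owns $v$, then $c$ owns every vertex $u$ on a shortest path from $v_c$ to $v$, because a candidate that beats $c$ at $u$ also beats it at $v$. A nonempty cell is therefore a subtree, rooted at $v_c$, of the fixed tree from $v_c$. These subtrees form the \emph{Voronoi forest} of $X$. Each of its root paths is determined by its two ends, independently of $X$.

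\paragraph{The Algorithm.} A subproblem consists of an induced subgraph $G'$ with the candidates located in it, penalties $\varphi$, and an integer $\kappa$. For each vector $\ell\le(k_1,\dots,k_t)$ we return a set within budget $\ell$, together with a \emph{value} that is at least its cost. We require that this value be at most the cost of every set within budget $\ell$ that has at most $\kappa$ members. For $\kappa=0$ we return the empty set and its cost.

For $\kappa\ge1$, guess a set $Z$ of at most $b$ vertices, a union $S$ of at most $b\sqrt\kappa$ root paths of the fixed shortest-path trees of $G'-Z$, and a set $Q$ of at most $b+b\sqrt\kappa$ candidates. Pay for $Q$, and pay $\varphi_v(D^{G'}_Q(v))$ for each $v\in Z\cup S$. Recurse on each component of $G'-Z-S$ with the integer $\lfloor\kappa/2\rfloor$ and the penalties
\[
\varphi'_v(x)=\varphi_v\bigl(\min\{x,D^{G'}_Q(v)\}\bigr).
\]
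Distribute the budget left by $Q$ among the components with a knapsack dynamic program. For each $\ell$, keep the least total value over all guesses.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Distances in a component are at least those in $G'$, and penalties are nondecreasing. So every value is at least the cost of its set.

Let $X^*$ be within budget $\ell$, with $|X^*|\le\kappa$. Apply Theorem~\ref{thm:sep} to $G'$ and the set of locations of $X^*$, and let $Z=Z_x$. Let $Q_0$ be the set of owners of vertices of $Z$ in the Voronoi forest of $X^*$ in $G'$. Let $X_1$ be the set of members of $X^*\setminus Q_0$ located outside $Z$. The cell of a candidate outside $Q_0$ avoids $Z$. So, for every vertex $v$,
\begin{equation}\label{eq:split}
D^{G'}_{X^*}(v)=\min\bigl\{D^{G'}_{Q_0}(v),\ D^{G'-Z}_{X_1}(v)\bigr\},
\end{equation}
where the second term is $\infty$ for $v\in Z$.

Now let $T$ be the Voronoi forest of $X_1$ in $G'-Z$. Its vertex set is a union of components of $G'-Z$. Let $S$ be given by Theorem~\ref{thm:sep}, and let $Q$ consist of $Q_0$ and the owners in $T$ of the paths of $S$. This triple $(Z,S,Q)$ is among our guesses.

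Let $X_2$ be the set of members of $X_1\setminus Q$ with a nonempty cell in $T$. Each such cell avoids $S$, so it lies in one component of $G'-Z-S$. The members of $X_2$ have distinct locations, so each component contains at most $\lfloor\kappa/2\rfloor$ of them. By \eqref{eq:split}, $D^{G'}_{X^*}(v)$ either equals $D^{G'}_Q(v)$ or is attained by a member of $X_2$ along a path inside the component of $v$. Compare each recursive answer with the part of $X_2$ in its component. By induction, the total value is at most $\mathrm{cost}(X^*)$.

A call makes $(n+m)^{O(\sqrt\kappa)}$ recursive calls and $\kappa$ is halved each time. So there are $(n+m)^{O(\sqrt k)}$ calls and guesses in total. Each dynamic program takes $O(n\prod_i(k_i+1)^2)$ table operations.
\end{proof}

\begin{corollary}\label{cor:median}
In $K_h$-minor-free graphs, $k$-median and $k$-means have randomized $(1+\epsilon)$-approximations with running time $(k/\epsilon)^{O(\sqrt k)}n^{O(1)}$.
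\end{corollary}

\begin{proof}
Let $z\in\{1,2\}$ be the exponent of the objective. By \cite{CSS21}, in randomized polynomial time we can replace the clients by $q=(k/\epsilon)^{O(1)}$ clients with weights $\omega_p$, preserving the cost of every solution within a factor $1\pm\epsilon$. Guess the largest cost $\Lambda$ of a single client in an optimum of this instance.

Call two facilities $f$ equivalent if they agree on all tests $\omega_p\dist(p,f)^z\le j\epsilon\Lambda/q$, over all clients $p$ and integers $0\le j\le\lceil q/\epsilon\rceil$. Replacing the optimal centers by equivalent ones adds at most $\epsilon\Lambda$ to the cost. Each test asks for membership in a ball. By (F2), the dual set system has VC-dimension less than $2^h$, so there are $(q/\epsilon)^{O(1)}$ classes. Keep one facility per class, apply (F3), and use Theorem~\ref{thm:exact}.
\end{proof}

\section{Non-Uniform $k$-Center}\label{sec:nukc}

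\subsection{The Minor-Free Case}

The optimal dilation has the form $\dist(p,f)/r_i$, so we can guess it and, unless it is zero, scale it to $1$. For each $f\in\F$ and each $i$, create a candidate of type $i$ at $f$ with offset $-r_i$ and price zero. Give each client the indicator of $x>0$ as its penalty. The sets of cost zero are exactly the covers, so Theorem~\ref{thm:exact} finds one.

If we first apply Lemma~\ref{lem:kernel}, the small instance still has a cover by (i). By (ii), any such cover has dilation at most $1+3\epsilon$ on $\C$. Since $\prod_i(k_i+1)\le(k+1)^t$, we have proved the following.

\begin{theorem}\label{thm:nukcminor}
In $K_h$-minor-free graphs, NUkC can be solved exactly in time $n^{O(\sqrt k)}\prod_i(k_i+1)^2$, and approximated within $1+\epsilon$ in time $2^{t(1/\epsilon)^{O(1)}\sqrt k\log k}n^{O(1)}$.
\end{theorem}

\subsection{The General Metric Case}

Here $n=|\C\cup\F|$. The algorithm of \cite{BFM22} repeatedly takes an uncovered client and guesses which of the $t$ radii covers it. We take clients in the farthest-first order of Gonzalez \cite{Gon85}, and show that only $O(1/\epsilon^2)$ radii need to be tried at each step.

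\paragraph{The Algorithm.} Put $\delta=\epsilon/8$. Let $U=\C$ be the set of uncovered clients, and let $A$ consist of one arbitrary client. While $U\neq\emptyset$, take $p\in U$ maximizing $d=\dist(p,A)$ and branch over the following moves.
\begin{itemize}
\item Add $p$ to $A$.
\item For an integer $0\le j\le\lceil2/\delta^2\rceil$, open the ball $B(p,j\delta d)$ and remove its clients from $U$.
\end{itemize}
Abandon a branch when $|A|>k$ or more than $k$ balls are open. A branch has at most $2k$ steps, so there are $(1/\epsilon)^{O(k)}$ branches, each taking $O(kn)$ time.

\begin{lemma}\label{lem:list}
Let balls $B_1,\dots,B_k$ with radii $s_1,\dots,s_k$ cover $\C$. Some branch ends with $U=\emptyset$ and with its open balls matched to distinct balls $B_i$. The ball matched to $B_i$ has radius at most $(2+6\delta)s_i$, and its center is within $(1+2\delta)s_i$ of the center of $B_i$.
\end{lemma}

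\begin{proof}
Call $B_i$ \emph{ready} at a step $(p,d)$ if $d\le4s_i$ and some point of $B_i\cap U$ is within $\min\{d,2\delta s_i\}$ of $p$. Follow this rule. If some $B_i$ is ready, open the ball with the least $j$ that covers $B_i\cap U$, and match it to $B_i$. Otherwise add $p$ to $A$.

A matched ball is never ready again. If $p\in B_i$ and $A$ already meets $B_i$, then $d\le2s_i$ and $B_i$ is ready. So $A$ has at most one point in each $B_i$, and the branch is never abandoned.

We claim that at every step each $B_i\cap U$ has diameter at most $d/\delta$. Suppose that $x,y\in B_i\cap U$ have distance $D>d/\delta$, and note that $D\le2s_i$. Both points are within $\delta D$ of $A$. Let $a_x$ and $a_y$ be the earliest points of $A$ within $\delta D$ of $x$ and of $y$, respectively. They are distinct, and we may assume that $a_y$ was added later, at a step $(a_y,d')$. At that step $y$ was in $U$ and farther than $\delta D$ from $A$, so $d'>\delta D$. Also
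\[
d'\le\dist(a_y,a_x)\le(1+2\delta)D\le4s_i
\quad\text{and}\quad
\dist(a_y,y)\le\delta D\le\min\{d',2\delta s_i\}.
\]
Thus $B_i$ was ready and $a_y$ would not have been added. This proves the claim.

When $B_i$ is ready, the claim shows that $B_i\cap U$ lies within $d+d/\delta$ of $p$. So the required $j$ is in the allowed range. The same set also lies within $(2+2\delta)s_i$ of $p$, and rounding up adds at most $\delta d\le4\delta s_i$. The bound on the center holds because $p$ is within $2\delta s_i$ of a point of $B_i$.
\end{proof}

In each completed branch, move every center to its nearest facility and enlarge the ball by the distance moved. Match the resulting radii to the $k$ given radii in decreasing order, which minimizes the dilation, and return the best branch. Apply Lemma~\ref{lem:list} to an optimal cover. In the branch it provides, the ball matched to $B_i$ ends with radius at most $(3+8\delta)s_i$. If $\C\subseteq\F$, no center moves.

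\begin{theorem}\label{thm:nukcgeneral}
In any metric, NUkC has a $(3+\epsilon)$-approximation with running time $(1/\epsilon)^{O(k)}n$. If $\C\subseteq\F$, the factor is $2+\epsilon$.
\end{theorem}

\end{document}
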